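\documentclass{llncs}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\Attr}{\mathit{Attr}}
\newcommand{\Tr}{\mathit{Tr}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\first}{\mathrm{first}}
\newcommand{\Push}{\mathsf{Push}}

\title{Counting Visits in B\"uchi Games\\ in Quadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
If player~1 loses a B\"uchi game, how many visits to the B\"uchi set can
still be forced? The standard methods answer this in time $O(n\cdot m)$ on
game graphs with $n$ states and $m$ edges; the faster algorithms for B\"uchi
games find the winner but not this number. We give two deterministic
algorithms that compute the number for every state, together with optimal
strategies. The first runs in time $O(n^2)$. The second runs in time
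$O(n\cdot m\cdot\log\delta/\log n)$, where $\delta\ge2$ bounds the outdegree.
Within the same bounds we compute the sets removed in every iteration of the
classical B\"uchi algorithm and, assuming unit-time addition and comparison,
the values of total-cost games with arbitrary nonnegative edge costs.
\end{abstract}

\section{Introduction}

In a B\"uchi game two players move a token through a directed graph with $n$
states and $m$ edges, and player~1 tries to visit a set $B$ of states
infinitely often. Solving the game separates the states where player~1 can do
this from those where player~2 can keep the number of visits finite. We ask
for the number itself: how quickly can one compute, for every state, the
largest number of visits to $B$ that player~1 can force? If $B$ represents
the faults of a system, this is the least number of faults that a controller
can guarantee.

The question is closely tied to the classical algorithm for B\"uchi games.
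Its $i$-th iteration finds the \emph{largest} set $\Tr_i$ in which player~2
can confine the token away from $B$, and removes the states from which
player~2 can reach $\Tr_i$. This takes time $O(n\cdot m)$ in total. A variant
of the same iteration gives the numbers of visits in the same time, and so
does the lifting algorithm of Jurdzi\'nski~\cite{Jur00}.

Chatterjee, Henzinger, and Piterman~\cite{CHP06} improved on the classical
algorithm in two ways. Their alternative algorithm produces exactly the sets
$\Tr_i$, much faster on some graphs but still in time $O(n\cdot m)$ in the
worst case. Their improved algorithm, which extends~\cite{CJH03}, has the
bound $O(n\cdot m\cdot\log\delta/\log n)$ for outdegree~$\delta$, but it no
longer produces these sets. Neither does the later $O(n^2)$ algorithm of
Chatterjee and M.~Henzinger~\cite{CH14}. The faster algorithms remove a small
confining set as soon as they find one, and look for a large one only when no
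small one is left. The order of removal does not affect the winner, but it
does affect the number of visits (Example~\ref{ex:ladder}). To our knowledge,
no worst-case bound below $O(n\cdot m)$ was known for the numbers of visits or
for the sequence $\Tr_0,\Tr_1,\ldots$

We show that both can be computed within the bounds known for the winner. Both
reduce to games with nonnegative edge costs in which player~1 maximizes the
total cost of an infinite play (Section~3), and we solve these games in
general. If player~2 were obliged to reach a terminal state, the two-player
version of Dijkstra's algorithm by Khachiyan et al.~\cite{KBB08} would solve
them in nearly linear time. Here player~2 may also stay forever on edges of
cost zero, and so the problem contains B\"uchi games.

First, in Section~4 we give an $O(n^2)$ algorithm. On dense graphs this lowers
the bound from cubic in $n$ to linear in the size of the input. The algorithm
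proceeds as if it had overlooked no large confining set, checks this
assumption afterwards, and rolls back when it was wrong. The checks are timed
so that every mistake reveals more states than have to be taken back. Second,
in Section~5 we combine rolling back with forward search and obtain the bound
$O(n\cdot m\cdot\log\delta/\log n)$, which is $O(n^2/\log n)$ for constant
outdegree.

Several ingredients come from earlier work. The order in which states receive
their values follows~\cite{KBB08}. The use of degrees to find small confining
sets in a sparse subgraph is due to~\cite{CH14}, building on~\cite{HKW99}, and
the forward search is due to~\cite{CJH03,CHP06}. Computing a nested family of
attractors in one pass is standard (see, e.g.,~\cite{AHMS12}). Checking the
recent past at many scales and rewinding on error is familiar from interactive
coding~\cite{Sch92}, and the intervals that we check are those of
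Fenwick~\cite{Fen94}. Our contribution is to combine these so that only $n$
steps are ever undone (Lemma~\ref{lem:rollback}), and so that all scales
together cost $O(n)$ per state (Lemma~\ref{lem:work}).

\section{Definitions}

\noindent{\bf Game graphs.}
A \emph{game graph} $G=((S,E),(S_1,S_2))$ is a finite directed graph without
parallel edges whose states are divided between player~1 ($S_1$) and player~2
($S_2$). The set $E(s)$ of successors of each state $s$ is nonempty. We write
$n=|S|$ and $m=|E|$, so $n\le m\le n^2$, and $\delta\ge2$ denotes an upper
bound on the outdegree.

\smallskip\noindent{\em Plays and strategies.}
A \emph{play} is an infinite path, in which each edge is chosen by the owner
of its source. A \emph{strategy} prescribes the choices of one player as a
function of the path so far. It is \emph{memoryless} if it depends only on the
current state. The \emph{attractor} $\Attr_j(U,G)$ is the set of states from
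which player~$j$ can force a visit to~$U$. The usual backward search computes
it in time $O(m)$, and the visit can be forced within
$|\Attr_j(U,G)\setminus U|$ moves.

\smallskip\noindent{\em Costs and values.}
A \emph{cost game} is a game graph with a function
$c\colon E\to\mathbb{R}_{\ge0}$. The cost of a play is the sum of the costs of
its edges, and may be infinite. The \emph{value} $\val(s)$ is the number
$v\in[0,\infty]$ such that, from~$s$, player~1 can ensure cost at least $v$
and player~2 can ensure cost at most~$v$. A strategy is \emph{optimal} if it
ensures the value from every state. Values and optimal memoryless strategies
exist; Lemma~\ref{lem:exact} includes a proof. Our algorithms only add and
compare costs, and we charge unit time for each such operation.

For a B\"uchi game with B\"uchi set $B$, give cost~1 to the edges that start
in $B$ and cost~0 to the others. Then $\val(s)$ is the \emph{number of visits}
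to $B$ that player~1 can force, and player~1 wins from $s$ if and only if
$\val(s)=\infty$.

\smallskip\noindent{\em Normal form.}
A cost game is \emph{normal} if there is a set $B\subseteq S$ such that
$c(s,t)>0$ exactly when $s\in B$. We write $C=S\setminus B$. If a state $s$
has edges of both zero and positive cost, we can move the positive ones to a
new state with the same owner, entered from $s$ at cost zero. This adds at
most $n$ states and $n$ edges, does not increase the outdegree, and preserves
values and optimal memoryless strategies. Our algorithms therefore assume a
normal game.

\smallskip\noindent{\em Closed sets.}
Let $D\subseteq S$. A set $K\subseteq C\setminus D$ is \emph{closed modulo
$D$} if every player~1 state of $K$ has all its successors in $K\cup D$, and
every player~2 state of $K$ has some successor in $K\cup D$. A union of such
sets is again closed modulo~$D$. For $U\subseteq C$, let $\cl_U(D)$ be the
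union of $D$ and the largest subset of $U$ that is closed modulo~$D$, and let
$\cl=\cl_C$. This largest subset is found by repeatedly deleting from
$U\setminus D$ a state that violates the definition, in time linear in the
number of edges that start in~$U$.

\begin{proposition}\label{prop:cl}
If $D\subseteq D'$, then $\cl_U(D)\subseteq\cl_U(D')$. If
$D\subseteq D'\subseteq\cl(D)$, then $\cl(D')=\cl(D)$.
\end{proposition}
\begin{proof}
If $K$ is closed modulo $D$, then $K\setminus D'$ is closed modulo~$D'$. This
gives the first claim. If $K$ is closed modulo $D$ and $K'$ is closed modulo
$D\cup K$, then $K\cup K'$ is closed modulo~$D$. Hence $\cl(\cl(D))=\cl(D)$,
and the second claim follows from the first.
\qed
\end{proof}

\section{Iterative Algorithms and Values}

We first show that the run of the classical algorithm can be read off the
values of one cost game. We then describe a basic iterative algorithm for
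values, which the next two sections accelerate.

\subsection{Classical algorithm for B\"uchi games}

Let $V_0=\emptyset$. For $i\ge0$, let $G_i$ be the game graph induced by
$S^i=S\setminus V_i$. The classical algorithm computes
\[
\Tr_i=S^i\setminus\Attr_1(B\cap S^i,G_i),\quad
W_{i+1}=\Attr_2(\Tr_i,G_i),\quad
V_{i+1}=V_i\cup W_{i+1}.
\]
It stops when $\Tr_i$ is empty; all later sets $\Tr_j$ are then empty too. No
player~2 state of $S^i$ has an edge into $V_i$, and therefore
\[
V_i\cup\Tr_i=\cl(V_i),\qquad V_{i+1}=\Attr_2(\cl(V_i),G).
\]

\begin{lemma}\label{lem:classical}
From a B\"uchi game one can construct in time $O(m)$ a cost game with at most
$4n$ states, $O(m)$ edges, and outdegree at most $\delta$, whose values give
all sets $\Tr_i$ and $W_{i+1}$ in time $O(n)$.
\end{lemma}
\begin{proof}
Let $L=n+1$. For each $s\in S$ create player~2 states $a_s$ and $z_s$, and a
state $a'_s$ with the same owner as~$s$. For $s\in C$ create also a state
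$z'_s$ with the same owner as~$s$. The edges and their costs are
\[
a_s\xrightarrow{0}z_s,\qquad a_s\xrightarrow{0}a'_s\xrightarrow{1}a_t,\qquad
z_s\xrightarrow{L}a_s,\qquad z_s\xrightarrow{0}z'_s\xrightarrow{0}z_t
\ \ (\text{if }s\in C),
\]
where $t$ ranges over $E(s)$. Thus the game is played in two copies of $G$,
and player~2 decides when to change copies. We show by induction on $i$ that
\begin{align*}
\val(z_s)&\le iL+|V_i| \ \text{ if } s\in\cl(V_i), &
\val(z_s)&\ge(i+1)L \ \text{ otherwise;}\\
\val(a_s)&\le iL+|V_{i+1}| \ \text{ if } s\in V_{i+1}, &
\val(a_s)&\ge(i+1)L \ \text{ otherwise.}
\end{align*}

Consider $z_s$. If $s\in\cl(V_i)$, player~2 stays in the $z$-copy of $\Tr_i$
at no cost, forever or until some $z_t$ with $t\in V_i$ is reached. In the
latter case $i\ge1$, and moving to $a_t$ ensures cost at most
$L+(i-1)L+|V_i|$. If $s\notin\cl(V_i)$, player~1 forces a visit to $B$ within
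$G_i$. Player~2 must then move at cost $L$ to some $a_t$ with $t\notin V_i$,
and $\val(a_t)\ge iL$, trivially if $i=0$ and by induction otherwise.

Consider $a_s$. If $s\in V_{i+1}$, player~2 reaches $\cl(V_i)$ at cost at most
$|V_{i+1}|-|V_i|$ and changes copies. Otherwise player~1 stays outside
$V_{i+1}$. The play then remains in the $a$-copy at infinite cost, or enters
some $z_t$ with $t\notin\cl(V_i)$.

Hence $s\in W_{i+1}$ if and only if $iL\le\val(a_s)<(i+1)L$, and such a state
belongs to $\Tr_i$ if and only if $\val(z_s)<(i+1)L$.
\qed
\end{proof}

\subsection{Basic algorithm for values}

\noindent{\bf Informal description of the basic algorithm.}
The states are listed in order of value. Let $D$ be the set listed so far. The
algorithm alternates between appending $\cl(D)\setminus D$, at the current
value, and appending the cheapest remaining state of~$B$.

Formally, consider a sequence $s_1,\ldots,s_h$ of distinct states with labels
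$\ell_1,\ldots,\ell_h\in[0,\infty]$. Put $\ell_0=0$,
$\ell(s_p)=\ell_p$, and $D_p=\set{s_1,\ldots,s_p}$. For $b\in B\setminus D_p$,
assign to each $t\in E(b)$ the term $c(b,t)+\ell(t)$ if $t\in D_p$, and the
term $\infty$ otherwise. Let $\key_p(b)$ be the largest term if $b\in S_1$,
and the smallest if $b\in S_2$. The sequence is \emph{admissible} if for each
$0\le p<h$ either
\begin{enumerate}
\item $s_{p+1}\in\cl(D_p)\setminus D_p$ and $\ell_{p+1}=\ell_p$; or
\item $s_{p+1}$ minimizes $\key_p$ over $B\setminus D_p$, and
$\ell_{p+1}=\key_p(s_{p+1})$, possibly $\infty$.
\end{enumerate}
In the second case we call $p$ a \emph{break}. An admissible sequence is
\emph{exact} if $\cl(D_p)=D_p$ for every break~$p$. Whenever we append a
state, it receives the label given by these rules. Since $B\subseteq D$
implies $\cl(D)=S$, the basic algorithm produces an exact sequence of length
$n$, and it does so in time $O(n\cdot m)$.

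\begin{lemma}\label{lem:exact}
In an exact sequence of length $n$, the label of each state is its value.
Optimal memoryless strategies for both players can be computed from the
sequence in time $O(m)$.
\end{lemma}
\begin{proof}
We claim that $\key_p(b)\ge\ell_p$ for all $b\in B\setminus D_p$. This is
clear for $p=0$. For $p\ge1$ we have $\key_{p-1}(b)\ge\ell_p$, by minimality
if $s_p\in B$ and by induction if $s_p\in C$. Passing to $\key_p(b)$ replaces
at most one term by $c(b,s_p)+\ell_p\ge\ell_p$. This proves the claim, and it
follows that the labels are nondecreasing.

Next, for $b=s_{p+1}\in B$ the label $\ell(b)$ is the maximum (if $b\in S_1$)
or the minimum (if $b\in S_2$) of $c(b,t)+\ell(t)$ over all $t\in E(b)$.
Indeed, this expression differs from $\key_p(b)$ only in the terms with
$t\notin D_p$, for which $\ell(t)\ge\ell(b)$. If $\ell(b)=\infty$, these terms
are infinite in both expressions. If $\ell(b)<\infty$, they are absent for
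$b\in S_1$ and do not affect the minimum for $b\in S_2$. At states of $B$,
both players choose an edge that attains the maximum or minimum.

Cut the sequence into blocks at the breaks. Labels are constant on each block.
Each block consists of one state of $B$ followed by states of $C$, except that
there may be an \emph{initial block}, with label~0, contained in~$C$. Let
$D_{p'}\setminus D_p$ be a block and let $K$ be its intersection with~$C$.

\smallskip\noindent{\em Player~2.}
Admissibility and Proposition~\ref{prop:cl} give
$\cl(D_{p'}\setminus K)=\cl(D_{p'})$, and this set equals $D_{p'}$ because
$p'$ is a break or $p'=n$. So $K$ is closed modulo $D_{p'}\setminus K$. At
states of $K$, player~2 chooses a successor in $D_{p'}$. Every edge $(s,t)$
consistent with this strategy satisfies $\ell(s)\ge c(s,t)+\ell(t)$. Hence
every consistent play from $s$ costs at most $\ell(s)$.

\smallskip\noindent{\em Player~1.}
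If the block is not initial, then $p$ is a break, and no nonempty subset of
$K$ is closed modulo~$D_p$. We can therefore empty $K$ by repeatedly deleting
either a player~1 state with a successor outside the current set $K\cup D_p$,
or a player~2 state with all successors outside it. Player~1 chooses such a
successor. Over all blocks this takes time $O(m)$. Every consistent edge from
$K$ leads to a later block, to the block's state in $B$, or to a state of $K$
deleted earlier. Thus a consistent play that avoids the initial block visits
$B$ infinitely often and has infinite cost. Moreover, every consistent edge
satisfies $\ell(s)\le c(s,t)+\ell(t)$. So a consistent play from $s$ that
reaches the initial block has paid at least $\ell(s)$.
\qed
\end{proof}

The expensive part of the basic algorithm is to make sure, at each break, that
no closed set is left. The next example shows that this cannot be omitted.

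\begin{example}\label{ex:ladder}
We adapt the example of~\cite{CHP06}. Let $r\ge2$. Player~1 owns
$t_0,\ldots,t_r$ and a set $Z$ of $r$ further states. Player~2 owns
$B=\set{w_0,\ldots,w_r}$. Let $E(t_0)=\set{t_0}$, let
$E(t_i)=\set{t_i,w_{i-1}}$ for $i\ge1$, let $E(w_i)=\set{t_i}\cup Z$, and let
$E(z)=Z\cup\set{w_0}$ for $z\in Z$. Then $\Tr_0=\set{t_0}$,
$\Tr_1=Z\cup\set{t_1}$, and $\Tr_2=\set{t_2,\ldots,t_r}$, and no state has
value more than~2. An algorithm that always takes a smallest closed set
removes the pairs $\set{t_i,w_i}$ one by one, and $Z$ last. Its strategy for
player~2 moves from $w_i$ to $t_i$, and concedes $r$ visits from~$t_r$.
\qed
\end{example}

\section{Quadratic Algorithm for Values}

\noindent{\bf Notation.}
For $s\in S$ let $P(s)$ be the set of predecessors of $s$ in $S_2\cap C$. For
$s\in C$ put
\[
N(s)=P(s)\cup E(s)\ \text{ if } s\in S_1,\qquad N(s)=P(s)\ \text{ if } s\in S_2.
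\]
A nonempty set $T$ is \emph{full modulo $D$} if it is closed modulo $D$ and
$P(s)\subseteq T\cup D$ for all $s\in T$. In that case
\begin{equation}\label{eq:full}
|N(s)\setminus D|\le|T|\qquad\text{for all } s\in T.
\end{equation}
Every nonempty set $K$ that is closed modulo $D$ extends to a full set: add
$P(s)\setminus D$ for the states $s$ of the set, for as long as this enlarges
it. We call the result the \emph{completion} of~$K$.

For an integer $h\ge1$, let $\lambda(h)$ be the largest power of two that
divides~$h$. The \emph{window} of $h$ is the interval $(h-\lambda(h),h]$. We
use four elementary facts.
\begin{itemize}
\item[(W1)] The window of $h+\lambda(h)$ contains the window of $h$.
\item[(W2)] If $0<j<\lambda(h)$, the window of $h+j$ is contained in $(h,h+j]$.
\item[(W3)] If $h'<h$, then $h-h'\ge\min\set{\lambda(h),\lambda(h')}$.
\item[(W4)] Distinct windows of the same length are disjoint.
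\end{itemize}

\noindent{\bf Informal description of the quadratic algorithm.}
Algorithm~\ref{alg:quad} maintains an admissible sequence, whose set of states
is denoted by $D$, and a set $Q$ of states known to lie in
$\cl(D)\setminus D$. Iteration $h$ extends the sequence to length~$h$. When
$Q$ becomes empty, the algorithm guesses that $\cl(D)=D$ and \emph{marks} the
current position. Each iteration checks the marks in its window, but only
among states $s$ for which $N(s)\setminus D$ is at most four times as large as
the window. By~(\ref{eq:full}) this detects all full sets up to that size.
When a guess turns out to be wrong, the algorithm performs a \emph{rollback}
to the mark. An old mark has survived strong checks, so the set overlooked
there is large. It is in fact large enough to restore the length of the
sequence at once.

\begin{algorithm}[t]
\caption{\bf Quadratic algorithm for values}
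\label{alg:quad}
\begin{tabbing}
aa \= aaa \= aaaa \= aaa \kill
\> {\bf Input:} A normal cost game. \quad {\bf Output:} The value of every state.\\
\> 1. start with the empty sequence and no marks; $Q:=\cl(\emptyset)$\\
\> 2. {\bf for} $h:=1$ {\bf to} $n$ {\bf do}\\
\>\> 2.1 {\bf if} $Q\ne\emptyset$ {\bf then} $\Push$(a state of $Q$)\\
\>\>\> {\bf else} $\Push$(a state of $B\setminus D$ with least key)\\
\>\> 2.2 {\bf if} $Q=\emptyset$ {\bf then} mark position $h$\\
\>\> 2.3 $U:=\set{s\in C\setminus D_{h-\lambda(h)}\ :\ |N(s)\setminus D_h|\le4\lambda(h)}$\\
\>\> 2.4 {\bf if} some marked $p$ in the window of $h$ has $\cl_U(D_p)\ne D_p$ {\bf then}\\
\>\>\> 2.4.1 take the least such $p$; \ $Q:=\cl_U(D_p)\setminus D_p$\\
\>\>\> 2.4.2 pop the last $h-p$ states; unmark all positions $\ge p$\\
\>\>\> 2.4.3 {\bf repeat} $h-p$ times: $\Push$(a state of $Q$)\\
\> 3. {\bf return} the labels\\[1ex]
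{\bf Procedure} $\Push(s)$\\
\> 1. append $s$ to the sequence; \ $Q:=(Q\cup P(s))\setminus D$\\
\> 2. {\bf if} $B\subseteq D$ {\bf then} $Q:=S\setminus D$
\end{tabbing}
\end{algorithm}

\medskip\noindent{\bf Correctness arguments.}
Outside step~2.4.1 and the pops of step~2.4.2, we always have
$Q\subseteq\cl(D)\setminus D$. This holds after step~1 and after step~2.4.2.
It is preserved by $\Push(s)$, by Proposition~\ref{prop:cl} and because
$P(s)\setminus D$ is closed modulo $D$ once $s\in D$. Hence the sequence is
always admissible. If $Q$ is empty in step~2.1, then $B\setminus D$ is
nonempty, by step~1 of the algorithm and step~2 of $\Push$. It remains to show
that step~2.4.3 can be carried out and that the final sequence is exact.

\begin{lemma}\label{lem:marks}
If iteration $h$ has been completed and position $p$ is marked at its end,
then every full set modulo $D_p$ has more than $2(h+1-p)$ states.
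\end{lemma}
\begin{proof}
Position $p$ was marked in iteration $p$ and has not been unmarked, so $D_p$
has not changed since then. Let $q\le h$ be the last iteration whose window
contains~$p$; iteration $p$ is one such. Put $\lambda=\lambda(q)$. By~(W1) we
have $h<q+\lambda$. As $p>q-\lambda$, it follows that $h+1-p<2\lambda$.

Suppose that $T$ is full modulo $D_p$ and $|T|\le4\lambda$. In step~2.3 of
iteration $q$ we had $D_{q-\lambda}\subseteq D_p\subseteq D_q$, so
$T\subseteq U$ by~(\ref{eq:full}). Then $\cl_U(D_p)\ne D_p$, and that
iteration rolled back to a position at most $p$ and unmarked~$p$. This is a
contradiction. Hence every full set has more than $4\lambda>2(h+1-p)$ states.
\qed
\end{proof}

Let $\rho_h=h-p$ if iteration $h$ rolls back to $p$, and $\rho_h=0$ if it has
no rollback.

\begin{lemma}\label{lem:rollback}
Every rollback can be carried out and leaves $Q$ nonempty. Moreover,
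$\sum_h\rho_h\le n$.
\end{lemma}
\begin{proof}
Suppose that the first $h-1$ iterations have been completed and that iteration
$h$ rolls back to~$p$. Write $\rho=\rho_h$, and let $T$ be the completion of
the set assigned to $Q$ in step~2.4.1. Then $|T|>2\rho$. This is trivial if
$\rho=0$, and otherwise it is Lemma~\ref{lem:marks} for iteration $h-1$.

Until the next rollback, a state leaves $Q$ only by being pushed, and pushing
$s$ adds $P(s)\setminus D$ to~$Q$. So $Q$ cannot become empty before all of
$T$ has been pushed, which takes more than $2\rho$ pushes. This proves the
first assertion. Also $h+\rho=p+2\rho<p+|T|\le n$.

Since $\rho<\lambda(h)$, the windows of $h+1,\ldots,h+\rho$ lie in
$(h,h+\rho]$ by~(W2). By induction over these iterations, $Q$ stays nonempty,
none of these positions is marked, and no rollback takes place. Thus the
intervals $[h,h+\rho_h]$ that belong to different rollbacks are disjoint
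subsets of $[1,n]$, and the bound follows.
\qed
\end{proof}

\begin{theorem}[Correctness of Algorithm~\ref{alg:quad}]\label{thm:correct}
On every normal cost game, Algorithm~\ref{alg:quad} ends with an exact
sequence of length $n$, and so returns the values.
\end{theorem}
\begin{proof}
The final sequence is admissible and has length~$n$. Let $p$ be one of its
breaks. States of $B$ are pushed only in step~2.1, so $s_{p+1}$ was pushed in
iteration $p+1$, when $Q$ was empty, and was never popped. If $p=0$, this
means that $\cl(\emptyset)=\emptyset$.

If $p\ge1$, then iteration $p$ had no rollback, by Lemma~\ref{lem:rollback},
and so it marked~$p$. A later rollback that unmarked $p$ would have popped
$s_{p+1}$. Thus $p$ is marked at the end. By Lemma~\ref{lem:marks} a full set
modulo $D_p$ would have more than $n-p$ states, so there is none. Since every
nonempty closed set has a completion, $\cl(D_p)=D_p$. Now apply
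Lemma~\ref{lem:exact}.
\qed
\end{proof}

\noindent{\bf Work analysis of Algorithm~\ref{alg:quad}.}
All positions of a window are checked in one backward sweep. Let $\first(s)$
be the least position in the sequence of a successor of $s$, or $\infty$ if
there is none. Each element of a list $N(s)$ records whether it is a successor
of $s$, a member of $P(s)$, or both.

\begin{lemma}\label{lem:sweep}
Consider a sequence of length $h$, a position $q\le h$, and a set
$U\subseteq C\setminus D_q$. Given $\first(s)$ and the list
$N(s)\setminus D_q$ for every $s\in U$, one can find the sizes of all sets
$\cl_U(D_p)$, $q\le p\le h$, in time
\[
O\Big(n+\sum_{s\in U}|N(s)\setminus D_q|\Big).
\]
Any one of these sets can then be listed in time $O(n)$.
\end{lemma}
\begin{proof}
Start with $Z=U\cup D_h$, and do the following for $p=h,h-1,\ldots,q$. If
$p<h$ and $s_{p+1}\notin U$, delete $s_{p+1}$ from~$Z$. Then, while
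$Z\setminus D_p$ contains a player~1 state with a successor outside $Z$, or a
player~2 state with no successor in $Z$, delete that state. By
Proposition~\ref{prop:cl} and induction, $Z$ contains $\cl_U(D_p)$ at the
start of round $p$, and none of the states of this set is deleted in the
round. At the end of the round, $Z\setminus D_p$ is a subset of $U$ that is
closed modulo~$D_p$. So then $Z=\cl_U(D_p)$. We record $|Z|$ after each round,
and the round in which each state is deleted.

For $s\in U\cap S_1$ we keep a flag saying whether $s$ has a successor
outside~$Z$. As $D_q\subseteq Z$, this involves only edges $(s,t)$ with
$t\in N(s)\setminus D_q$. For $s\in U\cap S_2$ we count the successors in
$Z\cap U$. This involves only edges $(s,t)$ with $t\in U$ and
$s\in N(t)\setminus D_q$. Whenever we test such a state we have
$D_p\subseteq Z\subseteq U\cup D_p$, so it has a successor in $Z$ exactly if
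its counter is positive or $\first(s)\le p$.

We collect both kinds of edges from the given lists and group them by target.
Each is processed once more, when its target is deleted. A state $s$ needs to
be tested only at the start, when its flag or counter changes, when it leaves
$D_p$, and when $p$ drops below $\first(s)$. The events of the last kind are
sorted into buckets in time $O(n)$.
\qed
\end{proof}

Iteration $h$ thus costs $O(n\cdot\lambda(h))$, which gives $O(n^2\log n)$ in
total. The next lemma removes the logarithm. In it, the sets $D_p$ that occur
in the term for $h$ are taken at step~2.3 of iteration~$h$.

\begin{lemma}\label{lem:work}
Fix $s\in C$, and let $H$ be the set of iterations in which $s\in U$. Then
\[
\sum_{h\in H}|N(s)\setminus D_{h-\lambda(h)}|\le28n.
\]
\end{lemma}
\begin{proof}
The term for $h$ equals $f(h)+g(h)$, where $f(h)=|N(s)\setminus D_h|$ and
$g(h)$ is the number of states of $N(s)$ at positions in the window of~$h$.
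For $h\in H$ we have $f(h)\le4\lambda(h)$.

\smallskip\noindent{\em The sum of $f$.}
Let $h'<h$ be consecutive elements of $H$, and put
$R=\sum_{h'\le j<h}\rho_j$. Only pops increase $|N(s)\setminus D|$, so
$f(h)\le f(h')+R\le4\lambda(h')+R$. Together with $f(h)\le4\lambda(h)$
and~(W3), this gives
\[
f(h)\le4(h-h')+R.
\]
The first element of $H$ contributes at most~$n$. By Lemma~\ref{lem:rollback},
$\sum_{h\in H}f(h)\le n+4n+n=6n$.

\smallskip\noindent{\em The sum of $g$.}
Each push creates an \emph{entry} of the sequence, which lasts until it is
popped. The entries popped by one rollback form a group, and the $n$ entries
that are never popped form one more group. By Lemma~\ref{lem:rollback} the
groups have total size at most~$2n$. The sum $\sum_{h\in H}g(h)$ counts the
pairs $(e,h)$ such that $h\in H$, and $e$ is an entry that holds a state of
$N(s)$ and lies in the window of $h$ at step~2.3 of iteration~$h$. We show
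that a group of size $\rho$ accounts for at most $11\rho$ pairs.

The group occupies an interval $(p,p+\rho]$ of positions, and iteration
$p+\rho$ either pops it or is the last iteration. So its pairs have
$p<h\le p+\rho$. By~(W3), at most one such $h$ has $\lambda(h)>\rho$, and this
$h$ occurs in at most $\rho$ pairs.

For an entry $e$ at position $x$ that holds a state of $N(s)$, define its
\emph{rank} as $|N(s)\setminus D_{x-1}|$. The rank is positive and does not
change while $e$ lasts. All entries of a group are in the sequence at some
common time, so their ranks are distinct. If $(e,h)$ is a pair, the rank of
$e$ is at most $f(h)+\lambda(h)\le5\lambda(h)$. Fix a power of two~$\lambda$.
By~(W4) each entry occurs in at most one pair with $\lambda(h)=\lambda$, so
the group has at most $5\lambda$ such pairs. The sum over $\lambda\le\rho$ is
at most $10\rho$.

Hence $\sum_{h\in H}g(h)\le22n$, and the lemma follows.
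\qed
\end{proof}

\begin{theorem}[Running time of Algorithm~\ref{alg:quad}]\label{thm:quad}
Algorithm~\ref{alg:quad} can be implemented in time $O(n^2)$.
\end{theorem}
\begin{proof}
For each $s\in C$ we store $\first(s)$, the set $N(s)\setminus D$ as a doubly
linked list with its size, and $N(s)\cap D$ as a stack ordered by position.
Then $N(s)\setminus D_q$ can be listed in time $O(1+|N(s)\setminus D_q|)$ for
any~$q$. For each $b\in B$ we store the number of its successors outside $D$,
and the maximum or minimum of $c(b,t)+\ell(t)$ over its successors $t\in D$.
These two numbers give the key.

Pushing a state changes $O(1)$ of these fields for each of its neighbors. We
log the changes and undo them when the state is popped. With $Q$ stored as a
bit vector and the least key found by a scan, each push or pop takes time
$O(n)$. By Lemma~\ref{lem:rollback} there are at most $2n$ pushes and $n$
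pops. Step~2.3 takes time $O(n)$ per iteration. By Lemma~\ref{lem:sweep} with
$q=h-\lambda(h)$, and by Lemma~\ref{lem:work}, the tests of step~2.4 and the
assignments of step~2.4.1 take time $O(n^2)$ in total.
\qed
\end{proof}

\section{Improved Algorithm for Small Outdegree}

We now show that the forward search of~\cite{CJH03,CHP06} can also be made to
yield values. If $\delta>n^{1/4}$, then
$n\cdot m\cdot\log\delta/\log n=\Omega(n^2)$ and Theorem~\ref{thm:quad}
already gives the desired bound. So we assume $\delta\le n^{1/4}$.

\medskip\noindent{\bf Notation.}
Let $k=\lfloor\log n/(4\log\delta)\rfloor$, so that $k\ge1$ and
$\delta^k\le n^{1/4}$. A state is \emph{heavy} if it has more than $\sqrt n$
predecessors. For $X\subseteq S$, let $F(X)$ be the set of states of $C$ that
can be reached from a predecessor of a state in $X$ by a path with fewer than
$k$ edges.

\medskip\noindent{\bf Informal description of the improved algorithm.}
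Algorithm~\ref{alg:forward} works in phases. A phase appends up to $k$ states,
looking for closed sets only near the states that it has appended. One sweep
of the whole graph then checks all breaks of the phase. If a closed set was
overlooked, it has more than $k$ states, and so the phase makes progress in
either case.

\begin{algorithm}[t]
\caption{\bf Improved algorithm for small outdegree}
\label{alg:forward}
\begin{tabbing}
aa \= aaa \= aaaa \= aaaaa \= aaa \kill
\> {\bf Input:} A normal cost game with $\delta\le n^{1/4}$. \quad
{\bf Output:} The value of every state.\\
\> 1. start with a sequence that lists $\cl(\emptyset)$\\
\> 2. {\bf while} $D\ne S$ {\bf do}\\
\>\> 2.1 $q:=|D|$\\
\>\> 2.2 {\bf repeat}\\
\>\>\> 2.2.1 $U:=F(D\setminus D_q)$\\
\>\>\> 2.2.2 {\bf if} $\cl_U(D)\ne D$ {\bf then} append a state of $\cl_U(D)\setminus D$\\
\>\>\>\> {\bf else} append a state of $B\setminus D$ with least key\\
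\>\>\> {\bf until} $|D|=q+k$, or $B\subseteq D$, or the last state is heavy\\
\>\> 2.3 {\bf if} some break $p\ge q$ has $\cl(D_p)\ne D_p$ {\bf then}\\
\>\>\> cut the sequence back to length $p$, for the least such $p$\\
\>\> 2.4 append the states of $\cl(D)\setminus D$\\
\> 3. {\bf return} the labels
\end{tabbing}
\end{algorithm}

\begin{theorem}[Correctness of Algorithm~\ref{alg:forward}]\label{thm:correct2}
On every normal cost game with $\delta\le n^{1/4}$,
Algorithm~\ref{alg:forward} ends with an exact sequence of length $n$, and so
returns the values.
\end{theorem}
\begin{proof}
We show that between phases the sequence is exact and $\cl(D)=D$. This holds
after step~1. If it holds at the start of a phase, then $B\not\subseteq D$
because $D\ne S$, so step~2.2 can be executed. That step keeps the sequence
admissible, and step~2.3 makes it exact. By Proposition~\ref{prop:cl},
step~2.4 preserves exactness and restores $\cl(D)=D$. A cut in step~2.3 has
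$p>q$, so each phase lengthens the sequence. Now apply Lemma~\ref{lem:exact}.
\qed
\end{proof}

\noindent{\bf Work analysis of Algorithm~\ref{alg:forward}.}

\begin{lemma}\label{lem:phases}
There are $O(n/k)$ phases.
\end{lemma}
\begin{proof}
Suppose that a phase cuts at $p$, and let $T=\cl(D_p)\setminus D_p$. We claim
that $|T|>k$. Since $\cl(D_q)=D_q$, the set $T$ is not closed modulo $D_q$,
and so some $u\in T$ has a successor in $D_p\setminus D_q$. The states
reachable from $u$ by paths inside $T$ form a nonempty set that is closed
modulo~$D_p$. If $|T|\le k$, this set lies in $F(D_p\setminus D_q)$, and
step~2.2.2 would not have created a break at~$p$. This proves the claim.

Thus each phase other than the last permanently adds at least $k$ states or a
heavy state. The number of heavy states is at most
$m/\sqrt n\le\delta\sqrt n\le n^{3/4}=O(n/k)$.
\qed
\end{proof}

\begin{lemma}\label{lem:phasework}
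Each phase takes time $O(m)$.
\end{lemma}
\begin{proof}
At the start of the phase we compute all keys and build a binary heap of them,
in time $O(m)$. Whenever step~2.2.1 is executed, $D\setminus D_q$ consists of
fewer than $k$ states, none of them heavy. These have at most $k\sqrt n$
predecessors. The search from each predecessor, including the edges that start
in the states it reaches, covers at most
$\delta+\cdots+\delta^k\le2n^{1/4}$ edges. So $U$ and $\cl_U(D)\setminus D$
are found in time $O(k\cdot n^{3/4})$. This happens at most $k$ times. The
keys need not be updated after the last state is appended, so there are
$O(k\sqrt n)$ heap operations. Since $k=O(\log n)$, step~2.2 takes time
$O(n)$.

For step~2.3 we apply Lemma~\ref{lem:sweep} with $U=C\setminus D_q$. As
$\sum_s|N(s)|\le m$, this takes time $O(m)$, including the preparation of its
input. Step~2.4 also takes time $O(m)$.
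\qed
\end{proof}

Lemmas~\ref{lem:phases} and~\ref{lem:phasework} bound the running time of
Algorithm~\ref{alg:forward} by $O(n\cdot m/k)$. Together with
Theorems~\ref{thm:correct}--\ref{thm:correct2} and
Lemmas~\ref{lem:classical} and~\ref{lem:exact}, this gives our result.

\begin{theorem}\label{thm:main}
On game graphs with $n$ states, $m$ edges, and outdegree at most $\delta$,
where $\delta\ge2$, each of the following can be computed deterministically in
time
\[
O\Big(\min\Big\{\,n^2,\ n\cdot m\cdot\frac{\log\delta}{\log n}\,\Big\}\Big):
\]
\begin{enumerate}
\item for a B\"uchi game, the number of visits to $B$ that player~1 can force
from each state, with optimal memoryless strategies for both players;
\item for a B\"uchi game, all sets $\Tr_i$ and $W_{i+1}$ of the classical
algorithm;
\item for a cost game with nonnegative costs that can be added and compared in
unit time, the value of each state, with optimal memoryless strategies for
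both players.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} does not improve the time needed to find the winner of
a B\"uchi game. Each of its three outputs determines the winner, so a better
bound for any of them would also be a better bound for B\"uchi games. For
$m=\Theta(n^2)$ the bound is linear in the size of the input.
\end{remark}

\end{document}
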